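\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\textbf{Distribution-Free Logistic Regression with Bilinear or Any Bounded-Degree Weights: Linearization Is Nearly Optimal in Polynomial Time under Sparse LWE}}
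\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study logistic regression in which the weights are a polynomial function, of fixed degree, of $p$ parameters. Bilinear logistic regression is the basic example. The covariates may have any distribution, and the true logits are bounded. With unlimited computation, $n$ samples give excess risk $\widetilde O(p/n)$. Discarding the structure gives $\widetilde O(D/n)$ in polynomial time, where $D$ is the dimension of the linear span of the weights. We prove that, for \emph{every} such model, the worst-case excess risk of every polynomial-time predictor is at least a constant times $\min\{1,D^{1-\varepsilon}/n\}$. Here $\varepsilon>0$ is any constant, $D$ is large, and $n$ and the description length of the model are polynomial in $D$. The result assumes the hardness of sparse learning with errors (LWE) with unit coefficients and inverse-polynomial noise. We also prove an unconditional counterpart for statistical query algorithms. The main structural step shows that every bounded-degree model can simulate a rank-one tensor model of nearly the same linear dimension.
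\end{abstract}

\section{Introduction}

Logistic regression is often asked to fit far more weights than there are samples. A common remedy is to express the weights through a few parameters. Bilinear logistic regression writes an $s\times t$ weight matrix as $\U\V^\top$, with factors of $r$ columns~\cite{dyrholm,hung}. Tensor regression does the same for arrays of higher order~\cite{zhou,taki23}. Factors may also be tied, masked, or produced by a fixed polynomial decoder. In each case the weights are a low-degree polynomial in the parameters, and fitting them is a non-convex problem.

Shi, Xu and Baraniuk~\cite{sxb} added sparsity to the bilinear model. They gave an efficient algorithm that converges to a stationary point, and in their experiments it generalized better than ordinary logistic regression. They argued that the gain justifies the loss of convexity, and they left a minimax analysis open. Their argument raises a question about the whole approach: which parametrizations have a statistical advantage that an \emph{efficient} algorithm can collect?

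We show that, without conditions on the covariates, essentially no bounded-degree parametrization does, provided that a sparse LWE problem is hard. Let $p$ be the number of parameters and $D$ the dimension of the span of all weight vectors. We prove three main results.

First, rank-one models are universal. Every polynomial model of fixed degree can simulate, to any accuracy, a rank-one tensor model with nearly $D$ entries (Theorem~\ref{thm:universal}). This statement is algebraic and unconditional.

Second, we determine the polynomial-time minimax rate up to a factor $D^{\varepsilon}$. Under Assumption~\ref{as:lwe}, for fixed degree, bounded logits, and model size and sample size polynomial in $D$, this rate is $\min\{1,D/n\}$ (Theorems~\ref{thm:stat} and~\ref{thm:main}). Linear logistic regression attains it. The lower bound allows predictors of any form, and it holds even when the law of the covariates is known. For the bilinear model, the rate is therefore about $st/n$ in polynomial time, against about $r(s+t)/n$ with unlimited time.

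Third, we show that statistical query algorithms meet the same threshold $D$ at constant accuracy, with no hardness assumption (Theorem~\ref{thm:sq}).

The hard covariate distributions depend on the true weights. Our results thus leave intact the positive theory for well-conditioned designs. They indicate that such a theory cannot do without conditions on the design.

\section{Logistic regression with polynomial weights}

\subsection{Problem Definition}

A \emph{weight model} of degree at most $d$ is a map $\phi:\R^p\to\R^S$ whose coordinates are polynomials of degree at most $d$. It assigns the logit $f_\theta(\X)=\langle\X,\phi(\theta)\rangle$ to a covariate $\X\in\R^S$. Its \emph{linear dimension} is
\[
D=\dim\cF,\qquad \cF=\{\theta\mapsto\langle\X,\phi(\theta)\rangle:\X\in\R^S\}.
\]
Equivalently, $D$ is the dimension of the span of the image of $\phi$. If the coefficients are rational, the \emph{size} of $\phi$ is $p+S$ plus the bit length of its list of monomials and coefficients. The bilinear model $\phi(\U,\V)=\U\V^\top$ has $d=2$, $p=r(s+t)$ and $D=st$.

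Let $\sigma(u)=1/(1+e^{-u})$ and $\ell(u)=\log(1+e^{-u})$. Denote by $\cP(\phi)$ the set of laws of $(\X,y)\in\R^S\times\{\pm1\}$ such that, for some $\theta$,
\[
\Pr(y=1\mid\X)=\sigma(f_\theta(\X))\quad\text{and}\quad|f_\theta(\X)|\le2\quad\text{almost surely}.
\]
The law of $\X$, called the \emph{design}, is otherwise arbitrary. We omit the intercept: our lower bounds hold with intercept zero, and the upper bounds cover an intercept by appending a constant covariate. The excess risk of a predictor $g:\R^S\to\R$ is
\begin{equation}\label{eq:risk}
\cE(g)=\E\,\ell(yg(\X))-\E\,\ell(yf_\theta(\X))\ \ge\ 2\,\E\big(\sigma(g(\X))-\sigma(f_\theta(\X))\big)^2,
\end{equation}
where the inequality is Pinsker's.

A \emph{learner} receives $\phi$ and $n$ independent samples and produces a predictor $\hat g$, which need not belong to the model. It is \emph{efficient} if a randomized algorithm computes $\hat g(\X)$ in time polynomial in the bit length of its input. In the lower bound we also give it the design, and we allow advice of polynomial length that depends on $\phi$ and $n$.

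\subsection{Prior Art}

\subsubsection{Low-Rank Regression}

Under restricted strong convexity, nuclear norm penalties estimate low-rank matrices efficiently at the rate $r(s+t)/n$~\cite{negahban}. Taki et al.~\cite{taki21,taki23} proved minimax lower bounds for low-rank matrix and tensor logistic regression with Gaussian covariates. Those bounds are information-theoretic, and they scale with the number of parameters.

The closest computational result is due to Baldin and Berthet~\cite{baldin}. They consider matrix logistic regression with a low-rank weight matrix supported on an unknown $k\times k$ block. Under a planted dense subgraph conjecture, they obtain a gap between about $kr$ and $k^2$ for parameter estimation. That difficulty comes from locating the block. Our gap needs no hidden support.

\subsubsection{Computational Limits on Prediction}

Daniely, Linial and Shalev-Shwartz~\cite{dls} showed that extra samples can be necessary for efficient improper learning of a natural class, namely agnostic learning of halfspaces over sparse vectors. For sparse linear regression, Zhang, Wainwright and Jordan~\cite{zwj} proved a gap for estimators with sparse output. Kelner et al.~\cite{kkmr} and Buhai et al.~\cite{bdt} gave low-degree evidence for a $k$-to-$k^2$ gap for improper prediction. Barak and Moitra~\cite{bm} related tensor completion to sparse parity equations, and Bangachev et al.~\cite{bbtv} related it to sparse LWE. For incoherent tensors of order $d$ and side $N$, efficient completion is possible from about $N^{d/2}$ random entries. Our threshold for arbitrary designs is $N^d$.

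Each of these works treats a particular model. We know of no published computational lower bound that covers all bounded-degree parametrizations.

\section{Construction of Hard Designs}

\subsection{Reduction to Rank One}

We first replace a general model by a rank-one model. The method is to take a generic affine change of parameters and then let the new parameters tend to zero at different speeds. The stability property in Step~2 below is a block version of Galligo's theorem that generic initial ideals are Borel-fixed~\cite{galligo}; see also~\cite[Section~15.9]{eisenbud}. We use only a bounded number of speeds, which keeps the bit lengths polynomial.

\begin{theorem}[Universality of Rank One]\label{thm:universal}
Let $\phi$ have degree at most $d$ and linear dimension $D$. Let $N\ge\max\{2,d\}$ and $J\ge1$ be integers with $N^J\ge p$ and $D>((J+1)N)^d$. Then there are $1\le d'\le d$ and integers $c_1,\dots,c_{d'}\in[1,J]$ with
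\begin{equation}\label{eq:box}
N^{c_1+\dots+c_{d'}}\ge\frac{D}{((J+1)N)^d}
\end{equation}
for which the following holds. Put $M_j=\lfloor N^{c_j}/d\rfloor$. For every $\tau\in(0,1)$ there are an affine map $\Theta:\prod_j\R^{M_j}\to\R^p$ and covariates $\X_{\ii}$, indexed by $\ii\in\prod_j[M_j]$, such that
\begin{equation}\label{eq:simulate}
\big|f_{\Theta(z)}(\X_{\ii})-z_{1,i_1}\cdots z_{d',i_{d'}}\big|\le\tau
\end{equation}
whenever all entries of $z=(z_1,\dots,z_{d'})$ lie in $[-1,1]$. If $\phi$ has rational coefficients and $d,J$ are fixed, the $\X_{\ii}$ can be taken rational, with bit length polynomial in the size of $\phi$ and in $\log(1/\tau)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: generic coordinates.}
Divide the variables $x_1,\dots,x_p$ into blocks $\cB_1,\dots,\cB_J$ of capacities $N,N^2,\dots,N^J$, filling each block before starting the next. Give a variable $x_a$ in $\cB_j$ the \emph{order} $w_a=(d+1)^{j-1}$. The order of a monomial is the sum of the orders of its factors. For a monomial of degree at most $d$, the digits of its order in base $d+1$ are its degrees in the blocks. At most $(J+1)^d$ different orders occur.

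Let $\pi_w$ delete from a polynomial all terms of order greater than $w$. For an affine map $A:\R^p\to\R^p$, put
\[
\cF_A=\{f\circ A:f\in\cF\},\qquad r_w(A)=\dim\pi_w\cF_A .
\]
The number $r_w(A)$ is the rank of a matrix whose entries are polynomials of degree at most $d$ in the coefficients of $A$. For each order $w$ that occurs, choose a largest minor that is not identically zero, the empty minor being $1$. The product of these minors is a nonzero polynomial of degree at most $dD(J+1)^d$. It is therefore nonzero at some $A$ with integer coefficients in $[0,dD(J+1)^d]$.

Fix this $A$. It maximizes every $r_w$ over all affine maps. In particular $\dim\cF_A=D$, since the identity map attains that value. Define the spaces of leading parts
\[
\cI_w=\{\pi_wf:\ f\in\cF_A,\ \pi_{w-1}f=0\}.
\]
Then $\dim\cI_w=r_w(A)-r_{w-1}(A)$, so $\sum_w\dim\cI_w=D$.

\textbf{Step 2: stability.}
Let $x_b$ be a variable. Let $x_a$ be either a variable of smaller order or the constant $1$, to which we give order $w_a=0$. We claim that
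\begin{equation}\label{eq:stable}
h\in\cI_w\quad\Longrightarrow\quad x_a\,\partial_bh\in\cI_{w'},\qquad w'=w-w_b+w_a .
\end{equation}
We may assume $\partial_bh\ne0$. Take $f\in\cF_A$ with leading part $h$, and let $S_\lambda$ be the affine substitution $x_b\mapsto x_b+\lambda x_a$. Then
\[
f\circ S_\lambda=f+\lambda x_a\partial_bf+O(\lambda^2).
\]
We have $\pi_{w'}f=0$ because $w'<w$, and $\pi_{w'}(x_a\partial_bf)=x_a\partial_bh$. Hence
\[
\lambda^{-1}\pi_{w'}(f\circ S_\lambda)\longrightarrow x_a\partial_bh\qquad(\lambda\to0).
\]
Choose $f_1,\dots,f_u\in\cF_A$ whose images under $\pi_{w'}$ form a basis of $\pi_{w'}\cF_A$. Then $\pi_{w'}(f_i\circ S_\lambda)\to\pi_{w'}f_i$. If $x_a\partial_bh$ were outside $\pi_{w'}\cF_A$, these $u+1$ limits would be linearly independent. For small $\lambda\ne0$ this would give $r_{w'}(A\circ S_\lambda)>r_{w'}(A)$, contrary to the choice of $A$. Thus $x_a\partial_bh\in\pi_{w'}\cF_A$. All its terms have order exactly $w'$, which proves~\eqref{eq:stable}.

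\textbf{Step 3: a full box of monomials.}
Choose $w$ with $\dim\cI_w\ge D/(J+1)^d$ and a nonzero $h\in\cI_w$. Let $x_{b_1}\cdots x_{b_v}$ be a monomial occurring in $h$, with $x_{b_i}\in\cB_{j_i}$ and $j_1\le\dots\le j_v$. Every monomial of order $w$ has this same pattern of blocks. Consequently
\begin{equation}\label{eq:pattern}
N^{j_1+\dots+j_v}\ge\dim\cI_w\ge D/(J+1)^d,
\end{equation}
and $\partial_{b_1}\cdots\partial_{b_v}h$ is a nonzero constant.

If $j_i=1$, put $x_{a_i}=1$. If $j_i\ge2$, let $x_{a_i}$ be any variable of the block $\cB_{j_i-1}$, which is full. Apply the operators $x_{a_i}\partial_{b_i}$ to $h$ for $i=1,\dots,v$ in turn. The derivative $\partial_{b_i}$ does not act on a previously inserted variable, because those variables lie in blocks strictly below $\cB_{j_i}$. The result is therefore a nonzero multiple of $x_{a_1}\cdots x_{a_v}$. By~\eqref{eq:stable}, all these monomials belong to one space $\cI_{w^*}$.

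Let $c_1,\dots,c_{d'}$ list the numbers $j_i-1$ with $j_i\ge2$. Then~\eqref{eq:pattern} gives~\eqref{eq:box}, and the hypothesis on $D$ gives $d'\ge1$. Choose pairwise disjoint sets $C_j\subset\cB_{c_j}$ with $|C_j|=M_j$. For each choice $\ii$ of one variable from every $C_j$, there is $\X'_{\ii}\in\R^S$ with
\begin{equation}\label{eq:leading}
\langle\X'_{\ii},\phi(A(x))\rangle=(\text{product of the chosen variables})+(\text{terms of order}>w^*).
\end{equation}

\textbf{Step 4: scaling.}
Index the entries of $z$ by the variables in $\bigcup_jC_j$. For $0<\rho<1$, set $x_a=\rho^{w_a}z_a$ for those variables and $x_a=0$ for the others. Put $\Theta(z)=A(x)$ and $\X_{\ii}=\rho^{-w^*}\X'_{\ii}$. The left side of~\eqref{eq:simulate} is at most $\rho$ times the sum of the absolute values of the coefficients in~\eqref{eq:leading}. A small $\rho$ thus gives~\eqref{eq:simulate}.

Finally, \eqref{eq:leading} is a solvable system of at most $(p+1)^d$ linear equations in $\X'_{\ii}$. In the rational case its coefficients have polynomial bit length, so Cramer's rule gives a solution of polynomial bit length. We may then take $\rho$ to be a power of $1/2$ with polynomial exponent. Since $w^*\le d(d+1)^J$ is bounded, the last assertion follows.
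\end{proof}

\begin{remark}
For $d=2$, the simulated model is either linear or rank-one bilinear. In this sense every quadratic weight model reduces to one of the two unregularized models compared in~\cite{sxb}.
\end{remark}

\subsection{Steering a Rank-One Logit}\label{sec:steer}

We next build covariates on which a rank-one model takes prescribed values. Section~\ref{sec:analysis} will show that the covariates do not reveal these values to an efficient observer.

\begin{definition}[Sparse Noisy Equations]\label{def:lwe}
Fix $k\ge3$ and let $N$ grow. Let $q$ be an integer with $N^{10k}\le q\le N^{O(1)}$, and let $\chi$ be a distribution on the integers of absolute value at most $qN^{-10k}$. A \emph{secret} is a uniformly random array $\mu\in\Z_q^{2k\times N}$. A \emph{planted equation} is a pair $(I,c)$, where $I=(i_1,\dots,i_{2k})$ is uniform in $[N]^{2k}$ and
\[
c=\sum_{h=1}^{2k}\mu_{h,i_h}+\eta\pmod q,\qquad\eta\sim\chi .
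\]
In a \emph{null equation}, $c$ is uniform and independent of $I$.
\end{definition}

Write $\omega(a)=\exp(2\pi\mathrm{i}a/q)$ and
\[
Z_\mu(I)=\omega\Big(\sum_{h\le k}\mu_{h,i_h}\Big),\qquad
Z'_\mu(I)=\omega\Big(-\sum_{h>k}\mu_{h,i_h}\Big).
\]
Sparse equations are also read as entries of low-rank tensors in~\cite{bm,bbtv}. Here we split each equation in half and compare two entries. If we add a shift $a$ to the value $c$ of a planted equation, then
\begin{equation}\label{eq:difference}
Z_\mu(I)-\omega(c)Z'_\mu(I)=Z_\mu(I)\big(1-\omega(a+\eta)\big).
\end{equation}
The shift controls the magnitude of this difference. To keep it hidden we must choose it without looking at $\mu$, and then we cannot control the phase.

The gambler's doubling strategy resolves this difficulty. We use several independent secrets, and in each round we stake the current distance to the target. Every bet is fair, yet the total ends near the target with high probability. Set
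\[
m=N^{k-2},\qquad B=m^4,\qquad L=\lceil72\log m\rceil .
\]
Algorithm~\ref{alg:steer} gives the procedure.

\begin{algorithm}[h]
\caption{Steering by Fair Bets}\label{alg:steer}
\begin{algorithmic}
\STATE \textbf{Input:} targets $\beta_1,\dots,\beta_m\in\{\pm1\}$
\STATE \textbf{Initialization:} draw independent secrets $\mu^1,\dots,\mu^L$
\FOR{$\nu=1,\dots,m$}
\STATE Let $G_0=\beta_\nu$
\FOR{$l=1,\dots,L$}
\STATE Choose $a\in\Z_q$ with $\big|B|1-\omega(a)|-\min\{|G_{l-1}|,B\}\big|\le4B/q$
\STATE Draw a planted equation $(I,c)$ for $\mu^l$ and replace $c$ by $c+a$
\STATE Draw $\xi$ uniformly from $\{1,\mathrm{i},-1,-\mathrm{i}\}$
\STATE Let $G_l=G_{l-1}-B\re\big[\xi\big(Z_{\mu^l}(I)-\omega(c)Z'_{\mu^l}(I)\big)\big]$
\STATE Output the record $C_{\nu l}=(I,c,\xi)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

As $a$ runs from $0$ to $\lfloor q/2\rfloor$, the number $|1-\omega(a)|$ increases from $0$ to more than $1$ in steps of at most $2\pi/q$. Some $a$ therefore has error at most $\pi B/q$. We fix a polynomial-time rule that finds an admissible $a$ from a finite-precision approximation of $G_{l-1}$.

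\subsection{Accuracy of the Construction}

\begin{lemma}\label{lem:accuracy}
Fix nonnegative integers $k_1,\dots,k_{d'}$ with sum $k$, and let $N$ be large. The secrets determine vectors $z_j\in[-1,1]^{4LN^{k_j}}$ for $j\le d'$. The records $C_{\nu1},\dots,C_{\nu L}$ alone determine, in polynomial time, a rational tensor $T_\nu$ with at most $2^{d'+1}L$ nonzero entries, each of magnitude at most $B+1$. With probability at least $1-50/m$,
\[
\big|\langle T_\nu,z_1\otimes\dots\otimes z_{d'}\rangle-\beta_\nu\big|\le2m^{-2}\qquad\text{for all }\nu\le m .
\]
\end{lemma}

\begin{proof}
Split each half of $I$ into groups of $k_1,\dots,k_{d'}$ indices. Then $Z_{\mu^l}(I)$ is a product of $d'$ complex numbers of modulus one, and the $j$th is an entry of a table of length $N^{k_j}$ determined by $\mu^l$. The same holds for $Z'_{\mu^l}(I)$. Let $z_j$ list the real and imaginary parts of the $2L$ tables for group $j$.

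Expanding the real parts in Algorithm~\ref{alg:steer} writes $\beta_\nu-G_L$ as a multilinear form in $z_1,\dots,z_{d'}$. It has at most $2^{d'+1}L$ terms. Their coefficients have magnitude at most $B$ and depend only on the records. Rounding these coefficients to within $m^{-3}$ defines $T_\nu$ and changes the value by at most $m^{-2}$. It remains to prove, for each $\nu$, that
\begin{equation}\label{eq:failure}
\Pr(|G_L|>m^{-2})\le50m^{-2}.
\end{equation}

Condition on the secrets and on everything drawn before the variable $\xi$ of round $l$. By~\eqref{eq:difference},
\[
G_l=G_{l-1}-H\gamma,\qquad H=B|1-\omega(a+\eta)|,\qquad\gamma=\re(\xi\zeta),
\]
for a fixed complex number $\zeta$ of modulus one. The variable $\gamma\in[-1,1]$ is symmetric, and $\E\gamma^2=1/2$. Suppose that $|G_{l-1}|\le B$. Then
\[
\big|H-|G_{l-1}|\big|\le(4+2\pi)BN^{-10k}\le m^{-6},
\]
so $|G_l|\le|G_{l-1}|(1-\gamma')+m^{-6}$, where $\gamma'=\pm\gamma$ has the same law as $\gamma$. For $|x|\le1$,
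\[
\sqrt{1-x}=1-\frac x2-\frac{x^2}{2(1+\sqrt{1-x})^2}\le1-\frac x2-\frac{x^2}{12}.
\]
The conditional mean of $\sqrt{|G_l|}$ is therefore at most $\frac{23}{24}\sqrt{|G_{l-1}|}+m^{-3}$.

Let $Y_l=\sqrt{|G_l|}$ if $|G_0|,\dots,|G_{l-1}|\le B$, and let $Y_l=0$ otherwise. Since $Y_0=1$, induction gives
\[
\E Y_l\le(23/24)^l+24m^{-3}.
\]
In particular $\E Y_L\le25m^{-3}$. If $|G_L|>m^{-2}$, then either $Y_L>m^{-1}$, or $Y_l>\sqrt B=m^2$ for some $l<L$. By Markov's inequality, these events have total probability at most $25m^{-2}+(24+24Lm^{-3})m^{-2}$. This proves~\eqref{eq:failure} for large $N$.
\end{proof}

\section{Minimax Analysis}\label{sec:analysis}

We begin with the rates that can be attained, and then prove the computational lower bounds. Two of the lower bounds use the following experiment.

Given points $\X_1,\dots,\X_m$ and signs $\beta_1,\dots,\beta_m$, put $\alpha=\min\{1,m/(2n)\}$ and draw $n$ independent samples. With probability $\alpha$, a sample picks a uniform index $\nu$ and equals $(\X_\nu,y)$ with $\Pr(y=1)=\sigma(\beta_\nu)$. Otherwise it has covariate $0$ and a fair label. Give the samples, the list of points and $\alpha$ to a learner, and score it by
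\[
\Delta=\frac1m\sum_{\nu=1}^m\big(\sigma(\hat g(\X_\nu))-\sigma(\beta_\nu)\big)^2\in[0,1].
\]

\begin{lemma}\label{lem:guess}
If $\beta$ is uniform on $\{\pm1\}^m$ and independent of the points, then every learner has $\E\Delta\ge1/40$.
\end{lemma}

\begin{proof}
An index $\nu$ is never picked with probability at least $1-n\alpha/m\ge1/2$. On this event $\beta_\nu$ is independent of the learner's input. The $\nu$th term then has conditional mean at least $(\sigma(1)-1/2)^2>1/20$.
\end{proof}

The next theorem follows from standard tools, and we include it as the benchmark. Its proof uses offset symmetrization~\cite{lrs} and the following form of Warren's bound~\cite{alon}: $M\ge p$ real polynomials of degree at most $d$ in $p$ variables have at most $(8edM/p)^p$ sign patterns in $\{-,0,+\}^M$.

\begin{theorem}[Attainable Rates]\label{thm:stat}
There is an absolute constant $C$ such that the following holds for every weight model $\phi$ of degree at most $d$.
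\begin{enumerate}
\item Some learner has $\E\,\cE(\hat g)\le Cp\log(2dn)/n$ for all laws in $\cP(\phi)$.
\item Some learner, efficient on rational inputs, has $\E\,\cE(\hat g)\le CD\log(2n)/n$ for all laws in $\cP(\phi)$.
\item If the Jacobian of $\phi$ has rank $p_0\ge2$ at some point, then every learner has $\E\,\cE(\hat g)\ge\frac1{40}\min\{1,(p_0-1)/n\}$ for some law in $\cP(\phi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, minimize the empirical logistic loss to within $1/n$ over those $\theta$ whose logits on the sample lie in $[-2,2]$. Predict with the fitted logit clipped to $[-2,2]$.

Let $f$ be the true logit, and write $P$ and $P_n$ for population and sample means. For a clipped logit $g$ of the model, put $h=\ell(yg(\X))-\ell(yf(\X))$. The loss is $1$-Lipschitz and $\ell''\ge1/10$ on $[-2,2]$. Hence $|h|\le4$ and $Ph^2\le P(g-f)^2\le20Ph$. The fitted predictor has $P_nh\le1/n$. With $\psi(h)=2h-h^2/40$, it therefore satisfies
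\[
Ph\le2(P-P_n)h-\frac{Ph^2}{20}+\frac2n=(P-P_n)\psi(h)-\frac{(P+P_n)h^2}{40}+\frac2n .
\]
Symmetrization with independent fair signs $\epsilon_i$ gives
\[
\E\,\cE(\hat g)\le\frac2n+\frac2n\,\E\sup_g\sum_{i=1}^n\Big(\epsilon_i\psi(h_i)-\frac{h_i^2}{40}\Big).
\]
Condition on the sample. Since $|\psi(h)|\le3|h|$, the sum $W$ for a fixed $g$ satisfies $\E e^{W/180}\le1$. The expected maximum of $K$ such sums is thus at most $180\log K$.

Group the parameters $\theta$ by the signs of the $n(4n+1)$ polynomials $f_\theta(\X_i)-j/n$, where $i\le n$ and $|j|\le2n$. Warren's bound leaves $K\le(40edn^2)^p$ groups. Within a group, the clipped logits differ by at most $1/n$ at each sample point, so the sums differ by at most $3$. This proves part 1.

For part 2, apply part 1 to the span of the image of $\phi$, which is a model of degree one with $D$ parameters. The fitted logits minimize a convex Lipschitz function over the intersection of $[-2,2]^n$ with a subspace. The ellipsoid method finds them in polynomial time, and a linear system then gives the weights.

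For part 3, let the Jacobian have rank $p_0$ at $\theta_0$. The covariates with $f_{\theta_0}(\X)=0$ form a subspace of codimension at most one. It contains $m=p_0-1$ points $\X_\nu$ for which the gradients of $f_\theta(\X_\nu)$ at $\theta_0$ are independent. The image of $\theta\mapsto(f_\theta(\X_\nu))_{\nu\le m}$ then contains a neighborhood of $0$. After rescaling the points, it contains $\{\pm1\}^m$. Lemma~\ref{lem:guess} and~\eqref{eq:risk} give excess risk at least $\alpha/20$ on average over $\beta$.
\end{proof}

We now show that part 2 is nearly the best that an efficient learner can do. The advantage of a test is the absolute difference between its acceptance probabilities under two hypotheses.

\begin{assumption}[Sparse LWE]\label{as:lwe}
For every fixed $k\ge3$, there are $q=q(N)$ and $\chi=\chi(N)$ as in Definition~\ref{def:lwe} with the following property. No family of circuits of size $N^{O(1)}$ distinguishes $N^{k-1}$ planted equations with a common secret from $N^{k-1}$ null equations, with advantage at least $1/2$, for infinitely many $N$.
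\end{assumption}

\begin{remark}\label{rem:assumption}
Sparse LWE was introduced by Jain, Lin and Saha~\cite{jls} with random nonzero coefficients. Assumption~\ref{as:lwe} concerns a partite form of the variant with unit coefficients, called binary sparse LWE in~\cite{bbtv}. That paper gives low-degree evidence of hardness for arbitrary moduli and coefficient distributions. For equations in $2k$ variables, spectral methods need about $N^k$ equations, and the assumption stays a factor $N$ below this threshold. We know of no polynomial-time attack in this range. We also know of no derivation of the assumption from ordinary LWE.
\end{remark}

\begin{lemma}\label{lem:hide}
Suppose that Assumption~\ref{as:lwe} holds. Run Algorithm~\ref{alg:steer} with uniformly random targets $\beta$, and let $C$ be the array of records. Let $C^0$ be an array of uniformly random records, independent of $\beta$. Every family of circuits of size $N^{O(1)}$ has advantage $o(1)$ in distinguishing $(\beta,C)$ from $(\beta,C^0)$.
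\end{lemma}

\begin{proof}
Let $\mathcal H_l$ be the law of $\beta$ and the records when rounds $1,\dots,l$ follow the algorithm and all later records are uniform. The two laws in the lemma are $\mathcal H_L$ and $\mathcal H_0$. Suppose that they can be distinguished with constant advantage for infinitely many $N$. For each such $N$, some $\mathcal H_l$ and $\mathcal H_{l-1}$ can be distinguished with advantage $\Omega(1/L)$.

Given $m$ equations of unknown type, draw $\beta$ and $\mu^1,\dots,\mu^{l-1}$, and run the first $l-1$ rounds for every $\nu$. This determines all shifts of round $l$ without reference to $\mu^l$. Add these shifts to the given equations, attach fresh variables $\xi$, and fill the later rounds with uniform records. Planted equations produce $\mathcal H_l$, and null equations produce $\mathcal H_{l-1}$. Circuits can sample $\chi$ with negligible error, because its support has polynomial size. We thus have a test for $m$ equations with advantage $\Omega(1/\log N)$.

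Now split $N^{k-1}$ equations into $N$ batches of size $m$. For each batch draw a fresh secret $\mu'$, and add $\sum_h\mu'_{h,i_h}$ to the value of each of its equations. The batches become independent planted instances or independent null instances. Run the test on every batch and threshold the acceptance frequency. By Hoeffding's inequality the resulting advantage tends to one. Fixing the random bits gives circuits that contradict Assumption~\ref{as:lwe}.
\end{proof}

The last step turns a good learner into a distinguisher, as is usual in the cryptographic study of learning; see, for example,~\cite{dv}.

\begin{theorem}[Polynomial-Time Lower Bound]\label{thm:main}
Suppose that Assumption~\ref{as:lwe} holds. Fix $d\ge1$, $\kappa\ge1$, $\varepsilon\in(0,1)$ and an efficient learner. There is $D_0$ with the following property. For every rational weight model $\phi$ of degree at most $d$, linear dimension $D\ge D_0$ and size at most $D^\kappa$, and for every $n\le D^\kappa$, some law in $\cP(\phi)$ satisfies
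\[
\E\,\cE(\hat g)\ge\frac1{200}\min\Big\{1,\frac{D^{1-\varepsilon}}{n}\Big\}.
\]
The design is supported on $D^{O(1)}$ rational points of bit length $D^{O(1)}$, and it may be given to the learner.
\end{theorem}

\begin{proof}
Suppose that the conclusion fails along a sequence of pairs $(\phi,n)$ with $D\to\infty$. Put
\[
N=\big\lceil D^{\varepsilon/(2d+3)}\big\rceil,\qquad J=\lceil\kappa(2d+3)/\varepsilon\rceil .
\]
Theorem~\ref{thm:universal} applies for large $D$. Let $k_j=c_j-1$ and $k=\sum_jk_j$. By~\eqref{eq:box},
\begin{equation}\label{eq:m}
m=N^{k-2}\ge\frac{D}{(J+1)^dN^{2d+2}}\ge D^{1-\varepsilon}
\end{equation}
for large $D$. In particular $k\ge3$. The tuple $(k_1,\dots,k_{d'})$ has finitely many possible values. We pass to a subsequence on which it is constant and the values of $N$ are distinct.

Since $L=O(\log N)$, we have $M_j=\lfloor N^{k_j+1}/d\rfloor\ge4LN^{k_j}$. After padding with zeros, the vectors $z_j$ and tensors $T_\nu$ of Lemma~\ref{lem:accuracy} therefore fit the format of Theorem~\ref{thm:universal}. Take the covariates $\X_{\ii}$ of that theorem for $\tau=m^{-7}$. They depend only on $\phi$, so they can be built into a circuit.

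Consider the following test for a sign vector $\beta$ and an array of records. Compute the tensors $T_\nu$ and the points
\[
\X_\nu=\sum_{\ii}(T_\nu)_{\ii}\,\X_{\ii},\qquad\nu\le m .
\]
Run the experiment preceding Lemma~\ref{lem:guess}, and accept with probability $\Delta$. Up to negligible rounding errors, a circuit of size $D^{O(1)}=N^{O(1)}$ does this.

On input $(\beta,C^0)$, the points are independent of $\beta$. By Lemma~\ref{lem:guess}, the test accepts with probability at least $1/40-o(1)$.

On input $(\beta,C)$, put $\theta=\Theta(z)$. By Lemma~\ref{lem:accuracy} and~\eqref{eq:simulate}, with probability at least $1-50/m$ we have
\[
|f_\theta(\X_\nu)-\beta_\nu|\le2m^{-2}+2^{d'+1}L(B+1)\tau\le3m^{-2}\qquad\text{for all }\nu .
\]
Condition on such an outcome of Algorithm~\ref{alg:steer}. Let $P$ have the design of the experiment and the logit $f_\theta$. Then $P\in\cP(\phi)$. Our supposition and~\eqref{eq:m} imply that, with samples from $P$,
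\[
\E\,\cE(\hat g)\le\frac1{200}\min\{1,m/n\}\le\frac{\alpha}{100}.
\]
Each index $\nu$ carries mass $\alpha/m$, so~\eqref{eq:risk} gives
\[
\E\,\frac1m\sum_\nu\big(\sigma(\hat g(\X_\nu))-\sigma(f_\theta(\X_\nu))\big)^2\le\frac1{200}.
\]
The sample drawn by the test is within total variation distance $3n\alpha m^{-2}=O(1/m)$ of a sample from $P$. Replacing $f_\theta(\X_\nu)$ by $\beta_\nu$ in the last display changes it by $O(m^{-2})$. The test therefore accepts with probability at most $1/200+o(1)$.

Its advantage is at least $1/50-o(1)$ for infinitely many $N$, which contradicts Lemma~\ref{lem:hide}.
\end{proof}

The threshold $D$ can also be established without Assumption~\ref{as:lwe}, for a restricted class of algorithms. A \emph{statistical query} algorithm with tolerance $\tau$ adaptively chooses functions $Q(\X,y)\in[-1,1]$ and receives their expectations with arbitrary errors of size at most $\tau$~\cite{kearns}. This models access to averages over about $\tau^{-2}$ samples. Our proof combines a hidden direction~\cite{dks} of very small variance, as in~\cite{kkmr,bdt}, with the counting argument of~\cite{szorenyi}. Hypercontractivity makes it work for every polynomial model.

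\begin{theorem}[Statistical Query Lower Bound]\label{thm:sq}
Fix $d\ge1$ and $\varepsilon\in(0,1)$. Let $\phi$ be any weight model of degree at most $d$ whose linear dimension $D$ is sufficiently large. Consider an algorithm that makes at most $\exp(D^{\varepsilon/(6d)})$ statistical queries with tolerance $\tau=D^{-(1-\varepsilon)/2}$. For some law in $\cP(\phi)$ and some valid answers, its output has $\cE(\hat g)\ge1/30$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Let $\Psi=(\Psi_1,\dots,\Psi_D)$ be an orthonormal basis of $\cF$ for the standard Gaussian measure on $\R^p$. After a linear injection of $\R^D$ into $\R^S$, we may use covariates $x\in\R^D$ with logit $\langle x,\Psi(\theta)\rangle$. Gaussian hypercontractivity~\cite{janson} states that a polynomial $F$ of degree at most $v$ satisfies $\|F\|_u\le(u-1)^{v/2}\|F\|_2$ for $u\ge2$.

Let $\theta,\theta'$ be independent standard Gaussian vectors. Then $\E\|\Psi(\theta)\|^2=D$ and $\E\|\Psi(\theta)\|^4\le9^dD^2$. By the Paley--Zygmund and Markov inequalities, the event
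\[
D/2\le\|\Psi(\theta)\|^2\le8\cdot9^dD
\]
has probability at least $1/(8\cdot9^d)$. The polynomial $\langle\Psi(\theta),\Psi(\theta')\rangle$ has degree at most $2d$ and second moment $D$. Its absolute value therefore exceeds $eu^d\sqrt D$ with probability at most $e^{-u}$.

Take $u=D^{\varepsilon/(5d)}$ and draw $K=\lfloor e^{u/3}\rfloor$ independent parameters conditioned on the displayed event. A union bound shows that there are $\theta_1,\dots,\theta_K$ satisfying that event such that, with $\gamma_a=1/\|\Psi(\theta_a)\|$ and $v_a=\gamma_a\Psi(\theta_a)$,
\[
|\langle v_a,v_b\rangle|\le D^{-1/2+\varepsilon/4}\qquad(a\ne b).
\]

Define $P_a\in\cP(\phi)$ as follows. The coordinate $T=\langle x,v_a\rangle$ is uniform on $[-\gamma_a,\gamma_a]$. The component of $x$ orthogonal to $v_a$ is an independent standard Gaussian. The logit is $\langle x,\Psi(\theta_a)\rangle=T/\gamma_a$. Let $P_0$ be the law of a standard Gaussian $x$ and an independent fair label, and put $R_a=dP_a/dP_0-1$.

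The label is fair under $P_a$ as well, and the density of $T$ given $y$ is at most $1/\gamma_a$. Hence $\|R_a\|^2\le5/\gamma_a\le C_d\sqrt D$ in $L^2(P_0)$, for a constant $C_d$. In the orthonormal Hermite polynomials $H_j$,
\[
R_a(x,y)=\sum_{j\ge1}\E_a[H_j(T)\mid y]\,H_j(\langle x,v_a\rangle).
\]
The first coefficient has magnitude at most $\gamma_a\le\sqrt{2/D}$. The others have magnitude at most $2$, because $|H_j(x)|\le e^{x^2/4}$~\cite{indritz}. For $a\ne b$ and $\rho=\langle v_a,v_b\rangle$, Hermite orthogonality gives
\[
|\langle R_a,R_b\rangle|\le\frac{2|\rho|}{D}+\frac{4\rho^2}{1-|\rho|}\le10D^{-1+\varepsilon/2}\le\frac{\tau^2}2 .
\]

Fix a query $Q$, and let $\mathcal A$ be the set of $a$ with $\E_aQ-\E_0Q>\tau$. By the Cauchy--Schwarz inequality,
\[
|\mathcal A|^2\tau^2\le\Big\|\sum_{a\in\mathcal A}R_a\Big\|^2\le|\mathcal A|\,C_d\sqrt D+|\mathcal A|^2\tau^2/2,
\]
so $|\mathcal A|\le D^2$. The same holds for $-Q$. Thus $\E_0Q$ is a valid answer for all but $2D^2$ indices $a$.

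Fix the random bits of the algorithm and answer every query by its $P_0$-expectation. To its queries append $y\tanh(\hat g(x)/2)$, whose $P_0$-expectation is zero. All these answers are valid for all but an $o(1)$ fraction of the indices. For such an index, the logit $f$ is uniform on $[-1,1]$ and $\E_a[y\mid x]=\tanh(f/2)$. By~\eqref{eq:risk},
\[
\cE(\hat g)\ge\tfrac12\E_a\big(\tanh(f/2)-\tanh(\hat g/2)\big)^2\ge\tfrac12\big(1-2\tanh\tfrac12\big)-\tau\ge\tfrac1{30}.
\]
Averaging over the random bits gives one index for which this happens with probability at least $1/2$.
\end{proof}

\section{Applications}

To apply Theorems~\ref{thm:stat} and~\ref{thm:main}, one only has to count parameters and compute $D$. The computational lower bounds below use Assumption~\ref{as:lwe}. They hold for each fixed $\varepsilon>0$, for large $D$, and for sample size and model size polynomial in $D$.

\subsection{Bilinear Logistic Regression}

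\subsubsection{Dense Factors}

For rank $r\le\min\{s,t\}$, the Jacobian of $(\U,\V)\mapsto\U\V^\top$ has generic rank $r(s+t-r)$. The minimax excess risk is thus $\min\{1,r(s+t)/n\}$, up to a logarithmic factor. Efficient learners incur $\Omega(\min\{1,(st)^{1-\varepsilon}/n\})$, already for $r=1$. This covers the block coordinate proximal method of~\cite{sxb}, with any initialization and tuning that keep its running time polynomial. It also covers nuclear norm methods.

If $\min\{s,t\}\ge(st)^\delta$ for a fixed $\delta>0$, the hard instances are especially simple. Take $N$ to be a sufficiently small power of $st$, and put $k_1=\lfloor\log_Ns\rfloor-1$ and $k_2=\lfloor\log_Nt\rfloor-1$. Then $m\ge st/N^6$, and the matrices $T_\nu$ of Lemma~\ref{lem:accuracy} serve directly as covariates in the proof of Theorem~\ref{thm:main}. Each has $O(\log(st))$ nonzero entries of polynomial magnitude. The entries of the true factors lie in $[-1,1]$.

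\subsubsection{Sparse Factors}

Suppose that $\U$ and $\V$ have at most $s_0$ and $t_0$ nonzero rows. This is a union of at most $s^{s_0}t^{t_0}$ weight models. Multiplying the number of groups in the proof of Theorem~\ref{thm:stat} by this factor gives an estimator with excess risk
\[
O\Big(\frac{(s_0+t_0)\,(r\log(2n)+\log(st))}{n}\Big).
\]
This is the logarithmic dependence on the ambient dimension anticipated in~\cite{sxb}. Now let $s_0t_0\ge(st)^\delta$ for a fixed $\delta>0$. Theorem~\ref{thm:main} shows that efficient learners incur $\Omega(\min\{1,(s_0t_0)^{1-\varepsilon}/n\})$, even when they are told both supports.

\subsection{Tensor Regression}

The CP, Tucker and tensor-train models of fixed order contain all rank-one tensors. For covariates of format $s_1\times\dots\times s_v$, they therefore have $D=s_1\cdots s_v$. At bounded ranks, $\widetilde O(s_1+\dots+s_v)$ samples give any constant accuracy with unlimited computation. Excess risk below $1/200$ in polynomial time requires more than $(s_1\cdots s_v)^{1-\varepsilon}$ samples.

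\subsection{Masked Factors and Polynomial Decoders}

Let a fixed mask keep only the entries of $\U\V^\top$ in a set $\Omega$, such as the plausible pairs of channel and time. Then $D=|\Omega|$. The lower bound holds even if $\Omega$ contains no $2\times2$ block, so that restricting coordinates exposes no nontrivial full bilinear model. Theorem~\ref{thm:universal} supplies the required rank-one model after a change of parameters.

Similarly, let the weights be the outputs of a fixed decoder consisting of $S$ linearly independent polynomials of bounded degree in $p$ inputs. Then $D=S$, however the polynomials were chosen. The worst-case sample cost of efficient prediction is nearly the output dimension $S$, even when $p$ is a small power of $S$.

\section{Discussion}

\subsection{Parameter Count and Linear Dimension}

For a weight model of fixed degree, the parameter count bounds the statistical cost of distribution-free prediction. Under Assumption~\ref{as:lwe}, and for polynomial model and sample sizes, the linear dimension determines its cost in polynomial time. Changing the factorization while keeping the same span cannot improve that cost by a polynomial factor.

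\subsection{The Role of the Design}

Our designs are built with knowledge of the true weights, and their bounded logits arise from cancellation between large terms. For a general model the covariates may be exponentially large, although their bit length is polynomial. We do not suggest that imaging data look like this. The conclusion is that an explanation of the efficient gains reported in~\cite{sxb} must use some property of the data, such as conditioning or a norm bound, in addition to the factorized form of the weights.

\subsection{Open Questions}

Three limitations remain. First, Theorem~\ref{thm:main} uses sparse LWE with small noise, and we do not know whether ordinary LWE suffices. Second, our proofs do not cover degrees that grow with the dimension. Third, sparse models are unions of many polynomial models. Our lower bound for them uses a single member of the union, and we do not claim that it is tight.

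\end{document}
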